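\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\nS}[1]{\lvert#1\rvert_{\mathcal S}}
\allowdisplaybreaks

\title{A Short Proof of Global Exponential Stabilization of the Kinematic Bicycle in Range-Normalized Polar Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kinematic bicycle with acceleration and steering inputs has no smooth static stabilizer in Cartesian coordinates. Todorovski, Kim, Astolfi, and Krsti\'c showed by backstepping that smooth feedback stabilizes it globally and exponentially in range-normalized polar coordinates, provided the car does not start at the target position and the inputs do not saturate. We prove this estimate, with the same range of gains and the same decay rate, using a different pair of one-line feedback laws and two scalar differential inequalities. Superlinear damping bounds the accumulated effect of the heading and speed errors independently of the initial state, so no cross terms have to be cancelled. The overshoot constant tends to one as two of the gains grow, and the new laws also give Lyapunov stability in the unnormalized polar coordinates. For the original backstepping laws, we recover the theorem as stated by a condensed form of the original Lyapunov argument.
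\end{abstract}

\section{Introduction}
In this note, we give a short proof of the main result of Todorovski, Kim, Astolfi, and Krsti\'c~\cite{TKAK}: smooth feedback renders the kinematic bicycle globally exponentially stable in polar coordinates normalized by the range, that is, by the distance to the target. As in~\cite{TKAK}, ``global'' refers to all states of positive range, and the only input constraint is that the steering angle lies in $(-\pi/2,\pi/2)$.

Brockett's condition~\cite{Brockett} excludes a smooth static stabilizer in Cartesian coordinates. Two classical remedies are to pass to polar coordinates~\cite{Aicardi} and to divide some of the states by a decaying one~\cite{Astolfi}. For the unicycle, backstepping in polar coordinates gives global exponential stability~\cite{Restrepo,KTK}. The bicycle is harder because it turns only while it moves, and its speed is a state that may vanish or change sign.

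The proof in~\cite{TKAK} combines the two remedies and ends with a brief Lyapunov computation. Its work lies in preparing for that computation, which takes two divided-difference functions, four successive forms of the dynamics, and a feedback assembled from five formulas. The later tractor-trailer design~\cite{Trailer} follows a similar route, with some cancellations replaced by domination. We know of no other proof for the bicycle.

We avoid this preparation by never differentiating the normalized angles. We make the heading error and the speed error decay separately. One scalar inequality then shows that the range stays within constant factors of an exponential, and a second shows that the angles decay faster. Dividing the second bound by the first proves the theorem. The constants are uniform because the perturbations in both inequalities are dominated by the rate of decrease of a sum of two arctangents.

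The ingredients have precedents. The coordinates are those of~\cite{TKAK}, and the reference speed comes from the unicycle designs~\cite{Restrepo,KTK}. The closest steering law is that of Park and Kuipers~\cite{Park} for the unicycle; ours is theirs with the constant heading gain replaced by a state-dependent one. Letting this gain change sign with the speed is customary in path following~\cite{Morin}. Integrable perturbations are a standard tool for cascades~\cite{Panteley}, and superlinear damping is used in fixed-time control to obtain bounds independent of the initial state~\cite{Polyakov}. Our contribution is to combine them into a uniform two-sided bound on the range. No result from these papers is used in the proofs.

Theorem~1 of~\cite{TKAK} is worded for one particular feedback. Our Theorem~\ref{thm:main} proves its conclusion for the same plant, coordinates, gains, and rate, and the change of feedback is what makes the simplification possible. To cover the original wording as well, Section~\ref{sec:original} treats the original laws directly from the polar model. That section keeps the Lyapunov function of~\cite{TKAK} and shortens only the calculation. The new proof does not depend on it.

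\section{The Bicycle in Cartesian and Polar Coordinates}
The vehicle is described by
\begin{equation}\label{eq:cart}
\dot x=v\cos\theta,\quad \dot y=v\sin\theta,\quad
\dot\theta=\frac{v}{L}\varphi,\quad \dot v=a,
\end{equation}
with position $(x,y)$, heading $\theta$, speed $v$, and wheelbase $L>0$. The inputs are the acceleration $a\in\mathbb R$ and the tangent $\varphi\in\mathbb R$ of the steering angle. Define the range $\rho>0$, the polar angle $\delta$, and the line-of-sight angle $\gamma$ by $(x,y)=-\rho(\cos\delta,\sin\delta)$ and $\gamma=\delta-\theta$. The angles are real numbers, continued along the motion without wrapping. With $u:=v/\rho$, the model becomes
\begin{equation}\label{eq:polar}
\begin{aligned}
\dot\rho&=-\rho u\cos\gamma, &\quad \dot\delta&=u\sin\gamma,\\
\dot\gamma&=u\Bigl(\sin\gamma-\frac{\rho}{L}\varphi\Bigr), &\quad \dot v&=a.
\end{aligned}
\end{equation}
Its state $Y=(\rho,\delta,\gamma,v)$ belongs to $\mathcal S=\{\rho>0\}\times\mathbb R^3$. We write $\nS{\cdot}$ for the sum of the absolute values of the four components. All closed loops below are autonomous, so we start at $t=0$ and mark initial values by the subscript $0$.

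\section{Damping the Heading and Speed Errors}
Throughout, the gains satisfy
\begin{equation}\label{eq:gains}
k_1,k_3,k_4>0,\qquad k_2>1.
\end{equation}

\subsection{Error variables and normalized coordinates}
Let $N(s)=\sqrt{1+s^2}$ and $n=N(k_2\delta)\ge1$. Following~\cite{TKAK}, introduce the heading and speed errors
\begin{equation}\label{eq:errors}
z=\gamma+\arctan(k_2\delta),\qquad \bar v=u-k_1n,
\end{equation}
and the range-normalized state
\begin{equation}\label{eq:Theta}
\Theta=(\rho,\bar\delta,\bar z,\bar v),\qquad
\bar\delta=\delta/\rho,\quad \bar z=z/\rho.
\end{equation}
The map $Y\mapsto\Theta$ is a diffeomorphism of $\mathcal S$. At $z=0$ we have $\sin\gamma=-k_2\delta/n$ and $\cos\gamma=1/n$. Since sine and cosine are $1$-Lipschitz and bounded by one, at every state
\begin{equation}\label{eq:trig}
\Bigl|\sin\gamma+\frac{k_2\delta}{n}\Bigr|\le|z|,\quad
\Bigl|\cos\gamma-\frac1n\Bigr|\le\min\{|z|,2\}.
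\end{equation}
Differentiating \eqref{eq:errors} along \eqref{eq:polar} gives
\begin{equation}\label{eq:open}
\dot z=u\Bigl(b-\frac{\rho}{L}\varphi\Bigr),\qquad
\dot{\bar v}=\frac a\rho+d,
\end{equation}
where
\begin{equation*}
b=\Bigl(1+\frac{k_2}{n^2}\Bigr)\sin\gamma,\quad
d=u^2\cos\gamma-\frac{k_1k_2^2\delta}{n}\,u\sin\gamma.
\end{equation*}

\subsection{Feedback laws}
Each equation in \eqref{eq:open} has its own input. With $c=2+k_3/k_1$, choose
\begin{subequations}\label{eq:law}
\begin{align}
\varphi&=\frac L\rho\Bigl[b+\frac{c}{k_1}\,uN(z)z\Bigr],\\
a&=-\rho\bigl[d+k_4(1+\bar v^2)\bar v\bigr].
\end{align}
\end{subequations}
Writing $q=u^2/k_1$, we obtain
\begin{equation}\label{eq:closed}
\dot z=-c\,qN(z)z,\qquad
\dot{\bar v}=-k_4(1+\bar v^2)\bar v.
\end{equation}
In particular, $|z|$ does not grow even when the car reverses.

The laws \eqref{eq:law} are smooth on $\mathcal S$ and, as functions of $\Theta$, extend smoothly to $\mathbb R^4$. Indeed, $z/\rho=\bar z$, and $b/\rho$ is smooth because $\gamma=\rho\bar z-\arctan(k_2\rho\bar\delta)$ vanishes at $\rho=0$.

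\section{Exponential Estimates in Normalized, Polar, and Cartesian Coordinates}

\subsection{Global exponential stability of the normalized state}
\begin{theorem}\label{thm:main}
Under \eqref{eq:gains}, every solution of \eqref{eq:polar}, \eqref{eq:law} that starts in $\mathcal S$ exists and remains in $\mathcal S$ for all $t\ge0$, and
\begin{equation}\label{eq:GES}
\nS{\Theta(t)}\le K\nS{\Theta_0}\,e^{-\lambda t},
\end{equation}
where
\begin{gather}
\lambda=\min\{k_1,\,k_1(k_2-1),\,k_3,\,k_4\},\label{eq:lambda}\\
K=e^{3(1+k_2)M},\qquad
M=\frac\pi2\Bigl(\frac1c+\frac1{k_4}\Bigr).\label{eq:K}
\end{gather}
\end{theorem}

\begin{proof}
We work on the maximal interval of existence in $\mathcal S$. By \eqref{eq:closed}, $z$ and $\bar v$ keep their signs, $|\bar v(t)|\le|\bar v_0|e^{-k_4t}$, and
\begin{equation*}
m:=\frac{q|z|}{N(z)}+|\bar v|
=-\frac{\mathrm d}{\mathrm dt}
\Bigl[\frac{\arctan|z|}{c}+\frac{\arctan|\bar v|}{k_4}\Bigr].
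\end{equation*}
Hence $\int_0^t m\le M$ for every initial state. Also, $q\ge2|u|-k_1$ and $|u|\ge k_1-|\bar v|$, so
\begin{equation}\label{eq:q}
q\ge|u|-|\bar v|\ge k_1-2|\bar v|.
\end{equation}

\emph{The range.} Since $k_1=(u-\bar v)/n$, \eqref{eq:trig} and \eqref{eq:q} give
\begin{align*}
\Bigl|\frac{\dot\rho}{\rho}+k_1\Bigr|
&=\Bigl|u\Bigl(\cos\gamma-\frac1n\Bigr)+\frac{\bar v}{n}\Bigr|\\
&\le(q+|\bar v|)\min\{|z|,2\}+|\bar v|\le3m.
\end{align*}
The last step uses $N(z)\min\{|z|,2\}\le3|z|$, which follows from $N(z)\le1+|z|$. Integrating,
\begin{equation}\label{eq:range}
e^{-3M}\rho_0e^{-k_1t}\le\rho(t)\le e^{3M}\rho_0e^{-k_1t}.
\end{equation}

\emph{The angles.} Let $E=|\delta|+|z|$, which is locally Lipschitz in $t$, and let $\mu=\min\{k_1k_2,\,k_1+k_3\}$. By \eqref{eq:trig}, $\dot\delta$ differs from $-k_2(u/n)\delta$ by at most $|u||z|$. As $u/n\ge k_1-|\bar v|$ and $N(z)\ge1$, for almost every $t$,
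\begin{equation*}
\dot E\le-k_2(k_1-|\bar v|)|\delta|+(|u|-cq)|z|.
\end{equation*}
Since $\mu/k_1=\min\{k_2,c-1\}$ and $k_2>1$, \eqref{eq:q} yields
\begin{equation*}
|u|-cq\le|\bar v|-\frac{\mu}{k_1}q\le-\mu+3k_2|\bar v|.
\end{equation*}
Thus $\dot E\le(-\mu+3k_2m)E$, and
\begin{equation}\label{eq:angles}
E(t)\le e^{3k_2M}E_0e^{-\mu t}.
\end{equation}

On bounded time intervals, \eqref{eq:range}, \eqref{eq:angles}, and the bound on $\bar v$ confine the state to a compact subset of $\mathcal S$, so the solution exists for all $t\ge0$. Dividing \eqref{eq:angles} by the lower bound in \eqref{eq:range} gives
\begin{equation*}
|\bar\delta(t)|+|\bar z(t)|\le K(|\bar\delta_0|+|\bar z_0|)e^{-(\mu-k_1)t}.
\end{equation*}
Since $\mu-k_1=\min\{k_1(k_2-1),k_3\}$, adding the bounds on $\rho$ and $|\bar v|$ proves \eqref{eq:GES}.
\end{proof}

\begin{remark}
The condition $k_2>1$ makes the angles decay faster than the range. The rate \eqref{eq:lambda} is the one obtained in~\cite{TKAK}, where $K=2$. For given gains, \eqref{eq:K} can be much larger than $2$. However, $k_3$ and $k_4$ do not enter $\Theta$, and increasing them sends $K$ to $1$ without lowering $\lambda$. Every rate certified in~\cite{TKAK} is therefore attained, in the same coordinates, with any prescribed $K>1$. The price is harder steering and braking.
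\end{remark}

\subsection{Output bounds and stability in polar coordinates}
\begin{proposition}\label{prop:polar}
Under the assumptions of Theorem~\ref{thm:main}, there is $C>0$, depending only on the gains and $L$, such that for all $t\ge0$,
\begin{align}
\nS{Y(t)}&\le C(1+\nS{\Theta_0}^2)\nS{\Theta_0}e^{-\lambda t},\label{eq:out}\\
|\varphi(t)|+|a(t)|&\le C(1+\nS{\Theta_0}^4)\nS{\Theta_0}e^{-\lambda t},\label{eq:in}\\
\nS{Y(t)}&\le C(1+\nS{Y_0})\nS{Y_0}e^{-k_1t}.\label{eq:stab}
\end{align}
\end{proposition}

\begin{proof}
Write $\lesssim$ for inequality up to such a constant, and let $r=\nS{\Theta}$. From \eqref{eq:errors} and \eqref{eq:Theta}, we have $E\le\rho r\le r^2$, $|\gamma|\le k_2E$, and $|u|+N(z)\lesssim1+r^2$. Consequently, $|b|/\rho\lesssim r$ and $|d|\le u^2+k_1k_2|u|\lesssim1+r^4$. With $v=\rho u$ and \eqref{eq:law}, this gives
\begin{equation*}
\nS{Y}\lesssim(1+r^2)r,\qquad |\varphi|+|a|\lesssim(1+r^4)r,
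\end{equation*}
so \eqref{eq:GES} implies \eqref{eq:out} and \eqref{eq:in}.

Next, $E_0\lesssim\nS{Y_0}$ and $\mu>k_1$, so \eqref{eq:range} and \eqref{eq:angles} give $\rho+|\delta|+|\gamma|\lesssim\nS{Y_0}e^{-k_1t}$. Finally, $n\le1+k_2E$ and $\rho_0|\bar v_0|\le|v_0|+k_1\rho_0n_0$ yield
\begin{equation*}
|v|\le\rho(|\bar v|+k_1n)\lesssim\bigl(|v_0|+\rho_0(1+E_0)\bigr)e^{-k_1t},
\end{equation*}
which proves \eqref{eq:stab}.
\end{proof}

\begin{remark}
Estimates \eqref{eq:out} and \eqref{eq:in} are those of \cite[Prop.~1]{TKAK}, with the exponent $8$ in the acceleration bound lowered to $4$. In \cite[Rem.~2]{TKAK}, output stability is regarded as best possible because $\Theta$ is not bounded in terms of $Y$. The bounds \eqref{eq:range} and \eqref{eq:angles} do not involve $\Theta$, and for the laws \eqref{eq:law} they lead to \eqref{eq:stab}, a $\mathcal{KL}$ estimate in the polar state alone. The inputs can still be large when $\rho_0$ is small.
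\end{remark}

\subsection{Attractivity in Cartesian coordinates}
\begin{corollary}
Consider \eqref{eq:cart}, \eqref{eq:law} under \eqref{eq:gains}, with $\rho_0>0$ and the initial polar angle taken in $[0,2\pi]$. There is $C>0$, depending only on the gains and $L$, such that for all $t\ge0$,
\begin{equation*}
|x|+|y|+|\theta|+|v|\le C\min\{X_0^3,R_0^2\}\,e^{-\lambda t},
\end{equation*}
where $X_0=(\rho_0^2+|\theta_0|+|v_0|+1)/\rho_0$ and $R_0=1+\rho_0+|\theta_0|+|v_0|$.
\end{corollary}

\begin{proof}
The left side is at most $\sqrt2\,\nS{Y}$. Since $|\delta_0|\le2\pi$ and $X_0\ge2$, we have $\nS{\Theta_0}\lesssim X_0$ and $\nS{Y_0}\lesssim R_0$. Apply \eqref{eq:out} and \eqref{eq:stab}.
\end{proof}

\begin{remark}
The bound in $X_0$ is that of \cite[Cor.~1]{TKAK}, while the bound in $R_0$ stays finite as $\rho_0\to0$. Neither vanishes with the initial Cartesian state, so neither asserts Cartesian stability.
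\end{remark}

\section{The Original Backstepping Laws: A Direct Verification}\label{sec:original}
Under the laws of~\cite{TKAK} the two errors are coupled, and the argument above does not apply. Those laws can nevertheless be checked from \eqref{eq:polar} and \eqref{eq:open}, without the intermediate systems. They involve the smooth functions $\psi_1,\psi_2$ of $(z,\gamma)$ determined by
\begin{equation}\label{eq:psi}
\begin{aligned}
z\psi_1&=\cos(z-\gamma)-\cos\gamma=1/n-\cos\gamma,\\
z\psi_2&=\sin(z-\gamma)+\sin\gamma=k_2\delta/n+\sin\gamma.
\end{aligned}
\end{equation}
Set
\begin{gather*}
f=b/\rho+\bar z\cos\gamma,\qquad
g=\rho^3\psi_1+(\psi_2-\delta\psi_1)\bar\delta,\\
h=(\bar\delta^2-\rho^2)\cos\gamma+(\bar\delta/\rho)\sin\gamma.
\end{gather*}
After substitution of \eqref{eq:psi}, the input changes \cite[(13), (18), (19)]{TKAK} read $a=\rho(\hat a-d)$ and $\varphi=L(uf-\tilde\varphi)/(k_1n)$. The system \cite[(20)]{TKAK} is \eqref{eq:polar} written in the state $\Theta$ and the inputs $(\tilde\varphi,\hat a)$. The feedback \cite[(21), (22)]{TKAK} reads $\tilde\varphi=-k_3\bar z-k_1ng$ and $\hat a=-k_4\bar v-h+\bar z\varphi/L$. The five formulas together are therefore
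\begin{subequations}\label{eq:old}
\begin{align}
\varphi&=L\Bigl[g+\frac{uf+k_3\bar z}{k_1n}\Bigr],\\
a&=-\rho\Bigl[d+k_4\bar v+h-\frac{\bar z\varphi}{L}\Bigr].
\end{align}
\end{subequations}

\begin{theorem}[{\cite[Thm.~1]{TKAK}}]
Under \eqref{eq:gains}, every solution of \eqref{eq:polar}, \eqref{eq:old} that starts in $\mathcal S$ exists and remains in $\mathcal S$ for all $t\ge0$, and satisfies \eqref{eq:GES} with $K=2$ and $\lambda$ as in \eqref{eq:lambda}.
\end{theorem}

\begin{proof}
By \eqref{eq:polar} and \eqref{eq:open}, $\rho\dot\rho+\bar\delta\dot{\bar\delta}=uh$ and $\dot{\bar z}=u(f-\varphi/L)$. By \eqref{eq:psi}, $n(g\bar z-h)=\rho^2+(k_2-1)\bar\delta^2$. Since $u-\bar v=k_1n$, the function $V=\frac12(\rho^2+\bar\delta^2+\bar z^2+\bar v^2)$ satisfies
\begin{align*}
\dot V&=k_1n(h-\bar z\varphi/L)+uf\bar z-k_4\bar v^2\\
&=-k_1n(g\bar z-h)-k_3\bar z^2-k_4\bar v^2\le-2\lambda V.
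\end{align*}
Thus $\Theta$ is bounded, and so is $u$. As $|\dot\rho|\le|u|\rho$, the range cannot reach zero in finite time, and the solution exists in $\mathcal S$ for all $t\ge0$. The estimate follows from $\sqrt{2V}\le\nS{\Theta}\le2\sqrt{2V}$.
\end{proof}

\section{Conclusion}
With superlinear damping of the heading and speed errors, global exponential stability of the bicycle in range-normalized coordinates reduces to a two-sided bound on the range and an upper bound on the angles. The same two bounds give stability in the unnormalized polar coordinates. We have not treated actuator limits, nor examined whether the new laws reproduce the human-like maneuvers reported in~\cite{TKAK}.

\end{document}
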